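# Identifying the latent space geometry of network models at bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubold, Chandrasekhar and McCormick consistently estimate the manifold class, dimension and curvature of a latent space network model from cliques of growing size. For a fixed distribution of node characteristics, such cliques require average degree $n^{1-o(1)}$. We show that a constant average degree suffices whenever the support of the locations identifies the manifold. No dimension bound or curvature gap is needed, and node effects may depend on locations. If the locations are spread over the whole manifold and the node effects are independent of them, every positive degree suffices, and the exact threshold is $n^{-o(1)}$. The only exception is the uniform distribution on a sphere.

## 1. Introduction

Friendships, informal loans, trade and synapses are routinely described by latent space models (Hoff, Raftery and Handcock, 2002), in which nearby points of an unobserved manifold are more likely to be linked. The manifold matters, because its curvature and dimension limit the clustering and hierarchy that the model can express (Krioukov et al., 2010).

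Lubold, Chandrasekhar and McCormick (2023), henceforth LCM, showed that the manifold can be learned from one graph. Their Theorem 1.2 estimates its class, dimension and curvature from links between cliques of size $\ell\to\infty$. It assumes a known bound on the dimension, a known curvature range with a gap around zero, and that large cliques are localized. It also needs a nearly dense graph. If every link has probability at most $n^{-\varepsilon}$, the expected number of $\ell$-cliques is at most $n^{\ell-\varepsilon\ell(\ell-1)/2}$, so clique sizes stay bounded.

Later work also uses growing degrees. Wilkins-Reeves and McCormick (2022) obtain an asymptotically normal curvature estimate, again from cliques. Li, Xu and Zhu (2023) give rates for maximum likelihood in dense hyperbolic models of known dimension. Fefferman, Marty and Ren (2025) and Huang, Jiradilok and Mossel (2025, 2026a,b) recover distances on much more general spaces, with at least logarithmically many observations per node.

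Bounded degree has been treated in two other settings. Atamanchuk, Devroye and Lugosi (2023) and Dubin, Gorski and Michelen (2026) study graphs with a shrinking connection radius, which remain rich in triangles. Here links have a fixed range, so a graph of bounded degree is locally a tree. Abbe, Li and Sly (2020) recover finitely many eigencomponents of a general kernel with constant degree function, whereas the kernel here typically has infinite rank.

Our idea is to replace cliques by trees. Small trees are plentiful at bounded degree, and their frequencies can be estimated (Bickel, Chen and Levina, 2011). The obstacle is that they determine only a coarsening of the model, which merges locations that trees cannot distinguish (Grebík and Rocha, 2022). For a standard Gaussian in $\mathbb R^p$, it merges all points at the same distance from the origin.

We make two contributions. First, we show that a rough labelling of the nodes, available at large constant degree, prevents all merging (Theorem 1.1). Second, we show that for diffuse locations the coarsened model still determines dimension and curvature, unless all locations merge (Theorem 1.2). Theorem 1.3 gives the corresponding impossibility results.

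Section 2 reviews the geometry and defines tree densities. Section 3 treats identification, Section 4 treats estimation from the graph, and Section 5 concludes. Appendix A contains the proofs.

### 1.1. Latent Space Model

Given locations $z_i$ and node effects $\nu_i$, the links of an undirected graph $G$ on $n$ nodes are independent, with
$$\mathbb P(G_{ij}=1\mid z,\nu)=\exp\{\alpha_n+\nu_i+\nu_j-d(z_i,z_j)\}.\tag{1}$$
This is the model of LCM, with an unknown intercept $\alpha_n\le0$ controlling sparsity. Write $\rho_n=\mathbb P(G_{12}=1)$, and call $c_n=n\rho_n$ the average degree.

**Assumption 1.1.** The latent space $\mathcal M^{p^\star}(\kappa^\star)$ is the complete, simply connected manifold of dimension $p^\star\ge2$ and constant curvature $\kappa^\star\in\mathbb R$. The pairs $(z_i,\nu_i)$ are i.i.d., with $\nu_i\le0$, and their law does not depend on $n$.

Let $F$ be the law of $z_i$ and $S$ its support. The next condition corresponds to Assumption 1.3(a) of LCM.

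**Assumption 1.2.** The set $S$ lies in no proper totally geodesic submanifold, and embeds isometrically in no $\mathcal M^p(\kappa)$ with $\kappa\ne\kappa^\star$.

> **Algorithm 1: Estimating Geometry from Marked Trees**
>
> 1. Split the nodes into $V_1,V_2$, with $m=|V_2|=\lceil n/2\rceil$. Let $A$ be the $V_1\times V_2$ block of $G$. Set $\sigma^1=0$, and let $\sigma^{a+1}$ maximize $\min_{a'\le a}\|A(\psi-\sigma^{a'})\|_1$ over $\psi\in\{0,1\}^{V_2}$. Give node $i\in V_2$ the *mark* $\sigma_i=(\sigma_i^1,\sigma_i^2,\dots)$.
> 2. Let $\hat\rho$ be the edge density within $V_2$. Let $L$ be the largest integer at most $\log\log n$ with $(n\hat\rho)^L\ge n^{-1/10}$. Compute the frequencies $\hat t_H$ in (3) for all marked trees $H$ of size at most $L$.
> 3. Find the first separated class of Section 3.1 containing a model with $|t_H-\hat t_H|\le n^{-1/4}$ for all these $H$. Return the manifold $\hat{\mathcal M}^{\hat p}(\hat\kappa)$ of one such model.
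>
> If a step is undefined, return $\mathbb R^2$.

**Theorem 1.1 (Estimating geometry at bounded degree).** *Under Assumptions 1.1 and 1.2 there is a finite $c_0$, depending only on the manifold and the law of $(z_i,\nu_i)$, such that Algorithm 1 is consistent whenever $c_n\ge c_0$ for all large $n$:*
$$\mathbb P(\hat{\mathcal M}^{\hat p}\ne\mathcal M^{p^\star})\to0\qquad\text{and}\qquad\hat\kappa-\kappa^\star=o_P(1).$$

The first limit says that the class and the dimension are exactly right with probability tending to one. The algorithm does not need to know $c_0$. If the candidate manifolds are restricted as in LCM, step 3 can be restricted in the same way. The second half of Assumption 1.2 is then needed only among those candidates.

### 1.2. Arbitrarily Small Degree

**Assumption 1.3.** The variables $z_i$ and $\nu_i$ are independent. For some point $o$ and some $C\ge1$, $F(dz)\ge\exp\{-C-d(o,z)^C\}\,\mathrm{vol}(dz)$.

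> **Algorithm 2: Estimating Geometry from Unmarked Trees**
>
> Run Algorithm 1 with all marks set to zero, using the diffuse classes of Section 3.1 in step 3.

**Theorem 1.2 (Estimating geometry at any degree).** *Let Assumptions 1.1 and 1.3 hold, and suppose $F$ is not the uniform distribution on a spherical latent space. Then Algorithm 2 is consistent whenever $\liminf\log c_n/\log n\ge0$.*

This covers graphs with no giant component, and graphs in which almost every node is isolated.

**Theorem 1.3 (Lower bounds).** *Take $\nu_i=0$, and compare models with the same average degree $c_n$.*

*(a) Let the locations be uniform on either of two fixed spheres, of any dimensions, whose curvatures both satisfy $8c_n(e^{\pi/\sqrt\kappa}-1)^2\le1$. For large $n$, the two laws of $G$ are at total variation distance at most $0.82$.*

*(b) For all $\varepsilon>0$ and $p\ge2$ there are a Euclidean and a hyperbolic model of dimension $p$, both satisfying Assumption 1.3, whose total variation distance tends to zero along any subsequence with $c_n\le n^{-\varepsilon}$.*

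By (a), the constant $c_0$ must depend on the model, and the exception in Theorem 1.2 is necessary. By (b), the degree condition in Theorem 1.2 is exact.

## 2. Overview of Geometry and Tree Densities

### 2.1. Candidate Geometries

We realize $\mathcal M^p(\kappa)$ in $\mathbb R^{p+1}$ as the unit sphere, the hyperplane $\{z_0=1\}$, or the upper unit hyperboloid. Each has base point $o=(1,0,\dots,0)$, standard metric $d_1$ and volume $\mathrm{vol}_1$. Then $d=d_1/\sqrt{|\kappa|}$, with $d=d_1$ if $\kappa=0$. A set lies in no proper totally geodesic submanifold exactly when it spans $\mathbb R^{p+1}$.

Put $k=e^{-d}$. The *energy* of a finite signed or complex measure $\eta$ is $\|\eta\|_k^2=\iint k\,d\eta\,d\bar\eta$.

**Lemma 2.1.** *Every nonzero finite signed or complex measure has positive energy.*

Let $K$ be the integral operator with kernel $k$ with respect to volume. We use the following consequence of Theorem 2.9 of Gimperlein, Goffeng and Louca (2022).

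**(P)** After a smooth cutoff to a neighbourhood of the diagonal, $K$ is a classical pseudodifferential operator with principal symbol $C_p|\xi|^{-(p+1)}$, where $C_p>0$ depends only on $p$.

For $\kappa\le0$, the part removed by the cutoff has a smooth kernel.

### 2.2. Tree Densities

Let $\theta_i=e^{\nu_i}/\{\mathbb E e^{\nu_1+\nu_2-d(z_1,z_2)}\}^{1/2}$, which is bounded by a constant $b$. Let $\mu^\star$ be the law of $x_i=(z_i,\theta_i)$. Then (1) equals $\rho_nW(x_i,x_j)$, where
$$W(x,x')=\theta\theta'k(z,z').$$

A *model* is a triple $\mathfrak m=(p,\kappa,\mu)$, where $\mu$ is a probability law for $x=(z,\theta,\sigma)\in\mathcal M^p(\kappa)\times(0,\infty)\times\{0,1\}^{\mathbb N}$ with $\theta$ bounded. We also write $W$ for the integral operator on $L^2(\mu)$.

A *marked tree* $H$ is a finite tree with a finite set $A_u\subset\mathbb N$ at each vertex $u$. It has size at most $L$ if it has at most $L$ vertices and every $A_u\subset\{1,\dots,L\}$. Its density is
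$$t_H(\mathfrak m)=\int\prod_u\prod_{a\in A_u}\sigma_u^a\prod_{uu'\in H}W(x_u,x_{u'})\prod_u\mu(dx_u).\tag{2}$$
If $H$ has a root, let $f_H(x)$ be the same integral with the root held at $x$. Let $\mathcal T$ be the $\sigma$-field generated by all the $f_H$. Measurability is always understood up to null sets. The next lemma is the part of the Grebík–Rocha theory that we need.

**Lemma 2.2.** *The operator $W$ preserves $L^2(\mathcal T)$. Two models with equal tree densities have a coupling under which $f_H(x)=f_H'(x')$ for all $H$. Under this coupling, $\mathcal T=\mathcal T'$ and $W=W'$ on $L^2(\mathcal T)$.*

## 3. Identifying Geometry from Tree Densities

### 3.1. Classes of Models

To decide the dimension and flatness exactly, we exhaust the candidates by countably many closed classes, following Dembo and Peres (1994).

Fix a dimension $p\ge2$, a sign of curvature, a number $\delta\in\{1,\frac12,\frac13,\dots\}$ and an integer $j\ge1$. Write $D=W1$, $D_a=W\sigma^a$ and $\chi=(D-\delta)_+$. The *core* is the part of the support of $\mu$ where $D>\delta$. Every class requires:

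**(C)** $1/j\le|\kappa|\le j$ unless the sign is zero; $\theta\le j$; $\int\chi\,d\mu\ge1/j$; and $d_1(o,z)\le j$ on the core.

The *separated class* with these indices also requires:

**(S1)** $\max_{a\le j}|D_a(x)-D_a(x')|\ge\{d_1(z,z')+|\theta-\theta'|\}/j$ for $x,x'$ in the core.

**(S2)** $|Q(z)|\le j(1+|z|^2)\int|Q|\chi\,d\mu$ on the support, for every polynomial $Q$ of degree at most two on $\mathbb R^{p+1}$.

**(S3)** $|v|\le j\int|v\cdot z|\chi\,d\mu$ for all $v\in\mathbb R^{p+1}$.

The *diffuse class* requires instead that the marks vanish, that $z$ and $\theta$ be independent, and that the law of $z$ dominate $\exp\{-j-d_1(o,z)^j\}\mathrm{vol}_1$.

Fix an enumeration of each family. Within a class, convergence means convergence of $\kappa$ and weak convergence of $\mu$.

**Lemma 3.1.** *Each class is closed, and tree densities are continuous on it. If the tree densities of a sequence in one class converge to those of some model, the sequence has a convergent subsequence.*

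### 3.2. Identification

**Proposition 3.1.** *Two separated models with equal tree densities have isometric location supports. If one satisfies Assumption 1.2, they have the same dimension and curvature.*

Diffuse models need a different argument, since their locations may merge.

**Proposition 3.2.** *Two diffuse models with equal tree densities have the same dimension and curvature, provided the locations of the first are not uniform on a sphere.*

When $\kappa\le0$, the proof reads the dimension from the energy of rapidly oscillating functions, and the curvature from volume growth. When $\kappa>0$, it reads both from the spectra of the powers of one eigenfunction.

## 4. Estimation from Graph Data

### 4.1. Estimating Tree Densities

For a marked tree with $v$ vertices, sum over injections $i$ of its vertices into $V_2$ to define
$$\hat t_H=\frac1{m^v\hat\rho^{\,v-1}}\sum_i\prod_u\prod_{a\in A_u}\sigma^a_{i(u)}\prod_{uu'\in H}G_{i(u)i(u')}.\tag{3}$$
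Let $\mathfrak m_n$ be the true manifold with the empirical law of $(z_i,\theta_i,\sigma_i)_{i\in V_2}$. Let $\mathfrak m^\star$ be the true manifold with law $\mu^\star$ and zero marks.

**Proposition 4.1.** *If $\liminf\log c_n/\log n\ge0$, then $L\to\infty$ in probability, and $\mathfrak m_n$ satisfies the inequalities in step 3 with probability tending to one. For Algorithm 2, so does $\mathfrak m^\star$.*

The marks do not locate individual nodes accurately. They only need to make the following statement true.

**Proposition 4.2.** *Under Assumptions 1.1 and 1.2 there are a constant $c_0\ge1$ and a separated class that contains $\mathfrak m_n$ with probability tending to one whenever $c_n\ge c_0$.*

### 4.2. Examples

The length of a median of a nondegenerate triangle with given sides is strictly increasing in the curvature, as used by Wilkins-Reeves and McCormick (2022). Assumption 1.2 therefore holds whenever $S$ has an interior point, and for Euclidean lattices with at least three points per side. Mixtures of Gaussian, von Mises–Fisher or wrapped normal distributions satisfy the density bound in Assumption 1.3.

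Theorems 1.1 and 1.2 also hold for the logistic link when $c_n=o(n^{1/3})$. The squared Hellinger distance between the exponential and logistic graph laws is then $O(n^2\rho_n^3)=o(1)$.

## 5. Conclusion

The geometry of a latent space can be estimated consistently from graphs too sparse to contain a clique of four nodes. These are results about information. Our algorithms use exhaustive search, we give no convergence rate, and, unlike LCM, we do not let the location distribution vary with $n$. We also leave open which location distributions with bounded support allow estimation at every positive degree.

## Appendix A. Proofs

### A.1. Proofs Common to Theorems 1.1 and 1.2

**Proof of Lemma 2.1.** In all three geometries, $d(z,z')=\|\iota(z)-\iota(z')\|^2$ for a continuous injection $\iota$ into a separable real Hilbert space (Schoenberg, 1938; Gangolli, 1967; Faraut and Harzallah, 1974). Hence
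$$\|\eta\|_k^2=\sum_{l\ge0}\frac{2^l}{l!}\Big\|\int e^{-\|\iota\|^2}\iota^{\otimes l}\,d\eta\Big\|^2.$$
If this vanishes, dominated convergence gives $\int e^{\mathrm i\langle v,\iota\rangle}e^{-\|\iota\|^2}d\eta=0$ for all $v$. Uniqueness of Fourier transforms gives $\eta=0$. ∎

**Proof of Lemma 2.2.** Gluing trees at their roots multiplies their functions, and attaching a new root applies $W$. So the span of the $f_H$ is a $W$-invariant algebra of bounded functions containing $1$. It is dense in $L^2(\mathcal T)$.

The mixed moments of $(f_H)_H$ are tree densities, so this sequence has the same law in both models. Draw $x$ and $x'$ independently given its common value. The two operators then agree on the algebra, and hence on its closure. ∎

**Proof of Lemma 3.1.** Along a convergent sequence, the kernels are bounded, equi-Lipschitz and uniformly convergent. Thus tree densities converge, and $D,D_a,\chi$ converge locally uniformly. Every point of the limiting support is a limit of support points, and the measures $\chi\mu$ live on $\{d_1(o,z)\le j\}$. All the defining conditions therefore pass to the limit.

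For the second claim, let $g=W\chi$. Approximating $(\cdot-\delta)_+$ uniformly by polynomials shows that $\int\chi\,d\mu$ and all moments of $g$ converge to their values in the given model. In that model $\int\chi\,d\mu\ge1/j$, so $g>0$ everywhere. Hence $1/g$ is tight along the sequence.

Condition (C) gives $g\le C\theta e^{-d(o,z)}$, with $C$ fixed on the class. Thus $z$ and $1/\theta$ are tight, and Prokhorov's theorem applies. ∎

**Proof of Proposition 4.1.** Let $\tilde t_H$ be (3) with $\rho_n$ in place of $\hat\rho$. Condition on all the $x_i$ and on $A$. The marks are then fixed, and the links within $V_2$ keep their law.

For $H$ of size at most $l$, the conditional mean of $\tilde t_H$ is within $l^2b^{2l}/m$ of $t_H(\mathfrak m_n)$. Two copies of $H$ that share $r\ge1$ edges share at least $r+1$ vertices. The conditional variance is therefore at most
$$(Cl)^{Cl}n^{-1}\max(1,c_n^{-l}).$$
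With zero marks, $t_H(\mathfrak m_n)$ is a V-statistic, with mean squared error at most $(Cl)^{Cl}/n$ about $t_H(\mathfrak m^\star)$.

Taking $H$ to be an edge gives $\hat\rho/\rho_n=1+O_P(n^{-1/2+o(1)})$. Thus $L\to\infty$ in probability. Also, with probability tending to one, $L$ is at most the largest $l\le\log\log n$ with $(2c_n)^l\ge n^{-1/10}$.

For this $l$ there are $n^{o(1)}$ marked trees, and the mean squared errors above are at most $n^{-9/10+o(1)}$. By Chebyshev's inequality, all errors are at most $n^{-1/3}$ with probability tending to one. Replacing $\rho_n$ by $\hat\rho$ adds $O_P(n^{-1/2+o(1)})$. ∎

### A.2. Proofs for Theorem 1.1

**Proof of Proposition 3.1.** We first show that $(z,\theta)$ is $\mathcal T$-measurable in a separated model. On the core this follows from (S1). By Lemma 2.2, the continuous functions $W\{\varphi(z)1_{\rm core}\}$ are then $\mathcal T$-measurable for bounded $\varphi$. Let $\varphi$ range over a countable measure-determining family. It suffices to show that these functions separate the points $(z,\theta)$ of the support.

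Suppose they all agree at $(z,\theta)$ and $(\tilde z,\tilde\theta)$. Then $\theta k(z,y)=\tilde\theta k(\tilde z,y)$ for almost every core location $y$. So $\tau=d_1(z,y)-d_1(\tilde z,y)$ is constant there, and $|\tau|\le d_1(z,\tilde z)$.

In the curved cases let $\mathrm c$ be $\cos$ or $\cosh$. Put $X=\mathrm c(d_1(z,y))$ and $Y=\mathrm c(d_1(\tilde z,y))$, and set
$$Q(y)=X^2+Y^2-2XY\mathrm c(\tau)+\mathrm c(\tau)^2-1.$$
In the flat case put $X=|z-y|^2$ and $Y=|\tilde z-y|^2$, and set
$$Q(y)=(X-Y)^2-2\tau^2(X+Y)+\tau^4.$$
In each case $Q$ has degree at most two and vanishes almost everywhere on the core. By (S2), $Q(z)=0$, which says that $|\tau|=d_1(z,\tilde z)$.

Equality thus holds in the triangle inequality for almost every core location. If $z\ne\tilde z$, these locations lie in the linear span of $z$ and $\tilde z$, contradicting (S3). Hence $z=\tilde z$, and then $\theta=\tilde\theta$.

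Now couple the two models, and take two independent draws from the coupling. The variables $W(x_1,x_2)$ and $W'(x_1',x_2')$ are $\mathcal T\otimes\mathcal T$-measurable. They have equal integrals against every $f_H(x_1)f_{\tilde H}(x_2)$, so they agree almost surely. By continuity they agree at all pairs of points in the support of the coupling.

Taking the two points equal gives $\theta=\theta'$, and then $d(z_1,z_2)=d'(z_1',z_2')$. This isometry between dense subsets extends to the location supports. Assumption 1.2 gives $\kappa=\kappa'$. Isometric spanning sets at the same curvature have Gram matrices of equal rank, after centring in the flat case. So (S3) gives $p=p'$. ∎

The next lemma shows that approximate marks separate points exactly. Given $x_1,\dots,x_m$ and $\psi\in\mathbb R^m$, write
$$\eta_\psi=\frac1m\sum_i\psi_i\theta_i\delta_{z_i},\qquad U\psi(x)=\frac1m\sum_iW(x,x_i)\psi_i,$$
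and put $\varrho(x,x')=d(z,z')+|\theta-\theta'|$.

**Lemma A.1.** *Suppose $S$ spans, and let $X_0\subset\operatorname{supp}\mu^\star$ be compact. There is $\varepsilon>0$ with the following property. Let $x_1,\dots,x_m\in\operatorname{supp}\mu^\star$ have empirical law within $\varepsilon$ of $\mu^\star$ in bounded Lipschitz distance. Suppose $\mathcal S\subset\{0,1\}^m$ contains, for each $\psi\in\{0,1\}^m$, some $\sigma$ with $\|\eta_\psi-\eta_\sigma\|_k^2\le\varepsilon$. Then*
$$\max_{\sigma\in\mathcal S}|U\sigma(x)-U\sigma(x')|\ge\varepsilon\varrho(x,x')\qquad(x,x'\in X_0).$$

*Proof.* Otherwise take counterexamples with $\varepsilon=1/l$, failing at distinct points $x^l,\tilde x^l$. We pass to subsequences freely, so that $x^l\to(z,\theta)$ and $\tilde x^l\to(\tilde z,\tilde\theta)$. The functions
$$h_l(y)=\{\theta^lk(z^l,y)-\tilde\theta^lk(\tilde z^l,y)\}/\varrho(x^l,\tilde x^l)$$
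are uniformly bounded, and $\max_{\sigma\in\mathcal S}|\int h_l\,d\eta_\sigma|\to0$.

We claim that on some open ball $B$ centred in $S$, the $h_l$ eventually have one sign and are bounded away from zero. If the two limit points differ, $h_l$ converges uniformly. Its limit cannot vanish at both $z$ and $\tilde z$, and the claim follows.

If the limit points coincide, use normal coordinates $w$ at $z$. We may assume
$$(\theta^l-\tilde\theta^l)/\varrho(x^l,\tilde x^l)\to\tau,\qquad\theta(w^l-\tilde w^l)/\varrho(x^l,\tilde x^l)\to v,$$
with $(\tau,v)\ne0$. Away from $z$ and its antipode, if there is one, $h_l(y)$ converges locally uniformly to $k(z,y)(\tau+v\cdot w/|w|)$. If the claim fails, then $\tau|w|+v\cdot w=0$ on $S$, apart from the antipode.

Since $S$ spans and $p^\star\ge2$, it contains two linearly independent directions $w$. This forces $|\tau|<|v|$. But $z^l$ and $\tilde z^l$ also lie in $S$, so $|v\cdot(w^l-\tilde w^l)|\le|\tau||w^l-\tilde w^l|$. In the limit $|v|\le|\tau|$, a contradiction. The claim is proved.

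Let $\psi$ indicate the points whose locations lie in a smaller concentric ball, and take the corresponding $\sigma\in\mathcal S$. The measures $\eta_\psi$ and $\eta_\sigma$ are nonnegative, bounded and tight. By Lemma 2.1, they have a common weak limit along a subsequence. This limit is nonzero and is carried by a compact subset of $B$. Therefore $\int h_l\,d\eta_\sigma$ stays away from zero, a contradiction. ∎

**Proof of Proposition 4.2.** Stars denote functions computed under $\mu^\star$. The polynomials of degree at most two, restricted to $S$, form a finite-dimensional space. As $\delta\downarrow0$, the null spaces of the seminorms $\int|Q|\chi^\star d\mu^\star$ decrease to zero. So we can fix $\delta$ for which this seminorm is a norm.

The set $X_0=\operatorname{supp}\mu^\star\cap\{D^\star\ge\delta/2\}$ is compact. The function $D$ of $\mathfrak m_n$ converges to $D^\star$ uniformly on the support, in probability. Hence the core of $\mathfrak m_n$ lies in $X_0$ with probability tending to one, and its seminorm converges uniformly on the unit ball of the norm above. Since $S$ spans, (C), (S2) and (S3) hold with probability tending to one for every large fixed $j$.

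For (S1), take $\varepsilon$ from Lemma A.1. We use a cut norm bound as in Guédon and Vershynin (2016). For $c_n\ge1$, $u\in\{\pm1\}^{V_1}$ and $\psi\in\{0,1\}^{V_2}$, Bernstein's inequality gives
$$\mathbb P\{|u^\top(A-\mathbb E[A\mid x])\psi|>Cn\sqrt{c_n}\}\le2e^{-n},$$
where $C$ depends only on $b$. There are $2^n$ such pairs. The functions $U\psi$ are uniformly bounded and Lipschitz, so their empirical $L^1$ distances converge uniformly to their $L^1(\mu^\star)$ distances. For large $c_0$ it follows that, with probability tending to one,
$$\left|\frac{\|A(\psi-\psi')\|_1}{\rho_n|V_1|m}-\|U\psi-U\psi'\|_{L^1(\mu^\star)}\right|\le\frac\varepsilon4\qquad\text{for all }\psi,\psi'.$$

By the Arzelà–Ascoli theorem, a fixed number $q$ of sets of $L^1(\mu^\star)$-diameter at most $\varepsilon/4$ cover all possible $U\psi$. Two of $U\sigma^1,\dots,U\sigma^{q+1}$ lie in the same set. The greedy choice in step 1 then gives, for each $\psi$, some $a\le q$ with $\|U\psi-U\sigma^a\|_{L^1(\mu^\star)}\le3\varepsilon/4$. Consequently, with probability tending to one and simultaneously for all $\psi$,
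$$\|\eta_\psi-\eta_{\sigma^a}\|_k^2\le\frac1m\sum_{i\in V_2}|U(\psi-\sigma^a)(x_i)|\le\varepsilon.$$
Since $D_a=U\sigma^a$, Lemma A.1 gives (S1) for a large fixed $j$. ∎

**Proof of Theorem 1.1.** By Propositions 4.1 and 4.2, there are events of probability tending to one on which $\mathfrak m_n$ lies in a fixed class and satisfies the inequalities in step 3. We may also require that on these events $L\to\infty$ and the $(z,\theta)$-marginal of $\mathfrak m_n$ tends to $\mu^\star$, both at deterministic rates.

Take any sequence of outcomes from these events, with $n\to\infty$. The selected class comes no later than the fixed class, so it is constant along a subsequence. The space of marks is compact, so we may also assume that $\mathfrak m_n$ converges to a separated model $\mathfrak m$ with marginal $\mu^\star$.

The tree densities of the selected models converge to those of $\mathfrak m$. By Lemma 3.1, a further subsequence of these models converges, within its class, to a model with the same densities as $\mathfrak m$. By Proposition 3.1, its dimension and curvature are $p^\star$ and $\kappa^\star$. Dimension and sign of curvature are constant on a class, so they are exactly right along this subsequence, and $\hat\kappa\to\kappa^\star$. As the sequence of outcomes was arbitrary, the theorem follows. ∎

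### A.3. Proofs for Theorem 1.2

For a location law $F$, put $T\varphi=\int k(\cdot,y)\varphi(y)F(dy)$. By Lemma 2.1, $T$ is positive and injective on $L^2(F)$. For a bounded open set $B$, define the seminorm
$$N_B(w)=\sup\Big\{\Big|\int w\bar\varphi\,dF\Big|:\ \varphi\in L^2(F),\ \varphi=0\text{ off }B,\ \langle T\varphi,\varphi\rangle\le1\Big\}.$$

**Lemma A.2.** *Let $\kappa\le0$ and let $F$ have full support. Let $a\in C_c^\infty(B)$ be real. Let $r$ be real, and smooth with $\nabla r\ne0$ near the support of $a$. Then*
$$\lim_{\lambda\to\infty}\lambda^{-(p+1)}N_B(ae^{\mathrm i\lambda r})^2=C_p^{-1}\int a^2|\nabla r|^{p+1}\,d\mathrm{vol}.$$

*Proof.* Put $s=(p+1)/2$. We use three standard consequences of (P): Gårding's inequality, elliptic regularity, and the expansion of a pseudodifferential operator on an oscillating function (Taylor, 1981).

Finite measures supported in $\bar B$ belong to the Sobolev space $H^{-s}$. Energy extends to a continuous nonnegative form on the elements of $H^{-s}$ supported in any fixed compact set. For $\eta$ supported in $\bar B$, Gårding's inequality reads
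$$\|\eta\|_{H^{-s}}^2\le C(\|\eta\|_k^2+\|\eta\|_{H^{-s-1}}^2).$$

The last term can be dropped, at the cost of enlarging $C$. Otherwise, Rellich's theorem yields a nonzero $\eta$ of zero energy, and Cauchy–Schwarz gives $K\eta=0$ on the whole manifold. The space of such $\eta$ is finite-dimensional, by the same inequality and Rellich's theorem. Its elements are smooth by ellipticity. It is invariant under the Laplacian, which commutes with $K$. So it contains a compactly supported Laplace eigenfunction, which is impossible because eigenfunctions are analytic.

By duality, $N_B(w)\le C\|\zeta w\|_{H^s}$, where $\zeta$ is a smooth cutoff equal to one near $\bar B$.

Let $w_\lambda=ae^{\mathrm i\lambda r}$ and $\eta_\lambda=C_p^{-1}|\lambda\nabla r|^{2s}w_\lambda\,\mathrm{vol}$. The oscillatory expansion gives
$$\|\zeta(K\eta_\lambda-w_\lambda)\|_{H^t}=O(\lambda^{t-1})\qquad(t\ge0).$$
Because $F$ has full support, $\eta_\lambda$ can be approximated in energy by measures $\varphi F$ carried by $B$, using fine partitions of unity. Together with Cauchy–Schwarz, this gives $N_B(K\eta_\lambda)=\|\eta_\lambda\|_k$.

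Taking $t=s$ now gives $N_B(w_\lambda)=\|\eta_\lambda\|_k+O(\lambda^{s-1})$. Taking $t=0$ gives
$$\|\eta_\lambda\|_k^2=C_p^{-1}\lambda^{2s}\int a^2|\nabla r|^{2s}\,d\mathrm{vol}+O(\lambda^{2s-1}).$$
These two estimates prove the lemma. ∎

**Lemma A.3.** *On a sphere, put $\beta=\kappa^{-1/2}$, and let $a_\ell$ be the eigenvalue of $K$ on harmonics of degree $\ell$. Then $a_\ell>0$, $a_\ell\to0$, and*
$$\frac{a_{\ell+2}}{a_\ell}=\frac{\beta^2+\ell^2}{\beta^2+(\ell+p+1)^2}.\tag{4}$$
*Moreover, $a_\ell<a_{\ell-1}$ for all large even $\ell$.*

*Proof.* Positivity follows from Lemma 2.1. Let $R_\ell$ be the Gegenbauer polynomial of the sphere, with $R_\ell(1)=1$, and put $y_\ell(t)=R_\ell(\cos t)\sin^{p-1}t$. By the Funk–Hecke formula, $a_\ell$ is a fixed multiple of $\int_0^\pi e^{-\beta t}y_\ell\,dt$.

Put $l=\ell+1$, $Y=y_\ell-y_{\ell+2}$ and $Z=R_l'(\cos t)\sin^pt$. The Gegenbauer recurrences and differential equation read
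$$(2l+p-1)y_l\cos t=(l+p-1)y_{\ell+2}+ly_\ell,$$
$$l(l+p-1)Y=(2l+p-1)Z\sin t,\qquad Z'=l(l+p-1)y_l.$$
Differentiating the second identity twice gives
$$Y''=(p+1)(2l+p-1)y_l\cos t-\{1+l(l+p-1)\}Y=(\ell+p+1)^2y_{\ell+2}-\ell^2y_\ell.$$
Both $Y$ and $Y'$ vanish at $0$ and $\pi$. Hence $\int e^{-\beta t}Y''=\beta^2\int e^{-\beta t}Y$, which is (4).

Near the antipode of $z$,
$$k(z,y)=e^{-\beta\pi}\{2\cosh d(-z,y)-k(-z,y)\},$$
and the first term is smooth. By (P), the part of $K$ near the diagonal differs from a positive multiple of $(1-\Delta)^{-(p+1)/2}$ by an operator of order $-p-2$. Therefore
$$a_\ell\sim C\{1-(-1)^\ell e^{-\beta\pi}\}\ell^{-p-1},$$
which gives the remaining claims. ∎

**Proof of Proposition 3.2.** Couple the models by Lemma 2.2, and use primes for the second.

*Step 1: removing the node effects.* Let $g_H(z)$ be the rooted tree functions of the kernel $k$ under $F$, and let $\mathcal B$ be the $\sigma$-field they generate. The operator $T$ preserves $L^2(\mathcal B)$. Being self-adjoint and injective, it has dense range there, and it commutes with $\mathbb E[\cdot\mid\mathcal B]$.

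By independence, $Wf_H$ is a positive multiple of $\theta\,Tg_H$ for unmarked $H$. So the closed span of the $Wf_H$ is $\theta L^2(\mathcal B)$, and the coupling gives
$$\theta L^2(\mathcal B)=\theta'L^2(\mathcal B').$$
The ratio $\gamma=\theta/\theta'$ is thus measurable for both $\mathcal B$ and $\mathcal B'$. It is therefore independent of $\theta$, and also independent of $\theta'$. Then $\mathbb E\theta=\mathbb E[\theta\mid\gamma]=\gamma\,\mathbb E\theta'$, so $\gamma$ is constant. Hence $\mathcal B=\mathcal B'\subset\mathcal T$, and $W=W'$ gives
$$T'=\gamma^2T\quad\text{on }L^2(\mathcal B).\tag{5}$$
The essential infimum of $T1$ is positive on a sphere. It is zero in the other geometries, by full support. So both models are spherical or neither is.

*Step 2: the case $\kappa,\kappa'\le0$.* Choose $t>0$ so that $\varphi=1\{T1>t\}$ is nonzero. In each model, it is the indicator of a bounded set. Put $r=-\log T\varphi$ and $r'=-\log(\gamma^{-2}T'\varphi)$. By (5), $r(z)=r'(z')$ almost surely.

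The function $r-d(o,\cdot)$ is bounded, and $r$ is smooth outside a compact set. There, $\nabla r$ is an average of unit vectors pointing away from a bounded set. The angle subtended by that set tends to zero at infinity, so $|\nabla r|\to1$. The same holds for $r'$. Choose $R_0$ so that both functions are smooth, with gradient norm in $[\frac12,1]$, wherever they exceed $R_0$.

For large $R$, take a smooth $g$ with values in $[0,1]$, supported in $(R_0,R+1)$ and equal to one on $[R_0+1,R]$. Let $B=\{r<R+2\}$ and $w_\lambda=g(r)e^{\mathrm i\lambda r}$. Both are $\mathcal B$-measurable.

In the supremum defining $N_B(w_\lambda)$, conditioning the test function on $\mathcal B$ preserves the integral and the support condition. It does not increase the energy, because $T$ is positive and commutes with the conditioning. The supremum can thus be taken over $L^2(\mathcal B)$, and (5) gives $N'_{B'}(w_\lambda')=\gamma^{-1}N_B(w_\lambda)$.

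Lemma A.2 now gives $p=p'$. It also shows that
$$V(R)=\int g(r)^2|\nabla r|^{p+1}\,d\mathrm{vol}$$
is the same in both models, up to the factor $\gamma^2$. By the volume growth of balls, $R^{-1}\log V(R)\to(p-1)\sqrt{-\kappa}$. Hence $\kappa=\kappa'$.

*Step 3: the case $\kappa,\kappa'>0$.* Normalize both volumes to one. The density $h=d\mathrm{vol}/dF$ is bounded, and $Th$ is constant. So $T\mathbb E[h\mid\mathcal B]=Th$, and $h$ is $\mathcal B$-measurable by injectivity. The same holds for $h'$. By (5) and injectivity, $h$ and $h'$ are proportional. Both have mean one, so they are equal.

Reweight the coupling by $h$. Both locations become uniform. The space $\mathcal L$ of square-integrable $\mathcal B$-measurable variables is then a closed subspace of $L^2(\mathrm{vol})$ on each sphere. Since $K\varphi=T(h\varphi)$, this subspace is invariant under $K$ and $K'$, and $K'=\gamma^2K$ on it.

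As $F$ is not uniform, Lemma 2.1 shows that $T1\in\mathcal L$ is not constant. So $\mathcal L$ contains a nonconstant real eigenfunction $u$ of both operators. By Lemma A.3, $u$ is a finite sum of harmonics on each sphere. Call the top degrees $q,q'\ge1$.

The power $u^{2N}$ belongs to $\mathcal L$, and its top harmonic degree on the first sphere is exactly $2Nq$. Indeed, the irreducible polynomial $|z|^2$ divides no nonzero homogeneous harmonic polynomial, and hence no power of one. By Lemma A.3, for large $N$ the smallest eigenvalue present in $u^{2N}$ is $a_{2Nq}$. The same argument on the second sphere gives
$$a'_{2Nq'}=\gamma^2a_{2Nq}\qquad\text{for all large }N.$$

Divide consecutive identities and use (4). The rational function
$$\Pi(N)=\prod_{l=0}^{q-1}\frac{\beta^2+(2qN+2l)^2}{\beta^2+(2qN+2l+p+1)^2}$$
must equal its primed counterpart. Since $\Pi(N)=1-(p+1)/N+O(N^{-2})$, we get $p=p'$. Its leftmost poles have real part $-1-(p-1)/(2q)$ and are not cancelled, so $q=q'$. Its rightmost zeros are $\pm\mathrm i\beta/(2q)$ and are not cancelled, so $\beta=\beta'$. ∎

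**Proof of Theorem 1.2.** By Assumption 1.3, $\mathfrak m^\star$ lies in a diffuse class. Repeat the proof of Theorem 1.1, with $\mathfrak m^\star$ in place of $\mathfrak m_n$ and Proposition 3.2 in place of Proposition 3.1. Proposition 4.2 is not needed. ∎

### A.4. Proof of Theorem 1.3

**(a)** We compare each model with the Erdős–Rényi graph of density $\rho_n\le\frac12$, by the second moment method (cf. Mossel, Neeman and Sly, 2015). The kernel $W-1$ is positive semidefinite with zero row means. Its diagonal is at most $\tau=e^{\pi/\sqrt\kappa}-1$.

For an independent copy $\tilde z$ of the locations, we can therefore write
$$\{W(z_i,z_j)-1\}\{W(\tilde z_i,\tilde z_j)-1\}=\langle Y_i,Y_j\rangle,$$
with $Y_i$ i.i.d. centred Hilbert space vectors of norm at most $\tau$. The second moment of the likelihood ratio is
$$\mathbb E\prod_{i<j}\Big(1+\frac{\rho_n}{1-\rho_n}\langle Y_i,Y_j\rangle\Big)\le\mathbb E\exp\Big(\rho_n\Big\|\sum_iY_i\Big\|^2\Big).$$
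Theorem 3.5 of Pinelis (1994) gives $\mathbb P(\|\sum Y_i\|^2>t)\le2e^{-t/(2n\tau^2)}$. So the chi-squared divergence is at most $4c_n\tau^2/(1-2c_n\tau^2)\le2/3$. Each law is thus within $\frac12\sqrt{2/3}<0.41$ of the same Erdős–Rényi law in total variation.

**(b)** *Step 1: matching finitely many trees.* Fix $v_0\ge2$. For a finite measure $\eta$ on $\mathbb R^p$ and an unmarked tree $H$ with $v(H)\le v_0$ vertices, put
$$\tau_H(\eta)=\int\prod_{uu'\in H}k(z_u,z_{u'})\prod_u\eta(dz_u).$$
We include the one-vertex tree, so these numbers determine the normalized densities $t_H$ with $v(H)\le v_0$.

As $\eta$ ranges over finitely supported measures, the vectors $(\tau_H(\eta))_H$ span their ambient space. To see this, take a linear relation among the coordinates and extract the coefficient of the product of the masses of $v$ atoms. This gives a relation among the functions $\exp(-\sum_{uu'\in H}|z_u-z_{u'}|)$, over labelled trees on $v$ vertices. The exponents are analytic on the connected set of configurations of distinct points, and they have different singular sets. So they take distinct values at some configuration. Dilating that configuration shows that the relation is trivial.

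Choose $\eta_1,\dots,\eta_N$ whose vectors form a basis. Translate them far apart, and put $\eta(s)=\sum_ls_l\eta_l+\eta_0$, where $\eta_0$ is a Gaussian measure of small mass. The Jacobian of $s\mapsto(\tau_H(\eta(s)))_H$ at $s=(1,\dots,1)$ is close to the matrix $(v(H)\tau_H(\eta_l))$, so it is invertible.

Transfer $\eta(s)$ to $\mathcal M^p(\kappa)$, $\kappa<0$, by the exponential map. The resulting $\tau_H$ are polynomials in $s$, with coefficients continuous as $\kappa\uparrow0$. By the implicit function theorem, some $\kappa<0$ and some positive $s$ reproduce the Euclidean values. After normalization, both models satisfy Assumption 1.3, and their tree densities agree up to $v_0$ vertices.

*Step 2: comparing the graphs.* Put $\ell=\lceil2/\varepsilon\rceil$, $J=\lceil6/\varepsilon\rceil$ and $v_0=(J+1)\ell$. First moment bounds show that, with probability tending to one, $G$ is a forest whose components have at most $\ell$ vertices.

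Fix such a forest $g$. Write $|g|$ for its number of edges, and define $t_g$ as in (2). A *polymer* is a nonempty set $P$ of non-edges of $g$ that is connected after the components of $g$ are contracted. Two polymers are *compatible* if they touch no common component. Expanding the non-edge factors gives
$$\mathbb P(G=g)=\rho_n^{|g|}t_g\,Z,\qquad Z=\sum_{\text{compatible families}}\ \prod_Pw(P),\qquad w(P)=(-\rho_n)^{|P|}\frac{t_{g\cup P}}{t_g}.$$
The factor $t_g$ is the same in both models.

We use the theorem of Kotecký and Preiss (1986). Write $\nsim$ for incompatibility. A *cluster* is a set $\Gamma$ of polymers that is connected under $\nsim$, and its size is $\|\Gamma\|=\sum_{P\in\Gamma}|P|$. Suppose that, for some $\Lambda\ge1$ and all $P$,
$$\sum_{P'\nsim P}|w(P')|(e\Lambda)^{|P'|}\le|P|.$$
Then
$$\log Z=\sum_\Gamma\Phi(\Gamma),\qquad\sum_{\Gamma\nsim P}|\Phi(\Gamma)|\Lambda^{\|\Gamma\|}\le|P|.$$
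Here $\Phi(\Gamma)=\sum_{\Gamma'\subset\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}\log Z(\Gamma')$, and $Z(\Gamma')$ uses only the polymers in $\Gamma'$.

At most $(Cn)^l$ polymers of size $l$ touch a given component, and $|w(P)|\le(C\rho_n)^{|P|}$. So the hypothesis holds with $\Lambda=n^{\varepsilon/2}$ for large $n$. Every cluster is incompatible with some polymer consisting of one pair. Clusters of size above $J$ therefore contribute at most $n^2\Lambda^{-J}\le1/n$.

Consider a cluster of size at most $J$, whose union consists of $l$ pairs. If adding these pairs to $g$ leaves a forest, then $\Phi(\Gamma)$ depends only on trees with at most $v_0$ vertices, and it is the same in both models.

Otherwise the cluster touches at most $l$ components, so there are $O(n^l)$ such clusters. The function $\Phi(\Gamma)$ is analytic in the weights near zero and vanishes when any one of them does. Hence $\Phi(\Gamma)=O(\rho_n^l)$, and these clusters contribute $O(c_n)$ in total.

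The ratio of the two probabilities of $g$ thus tends to one, uniformly over such forests. The total variation distance therefore tends to zero. ∎
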